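# A Short Correctness Proof for Simplification in the Refinement Calculus of Reactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Refinement Calculus of Reactive Systems (RCRS) of Preoteasa, Dragomir and Tripakis has an algorithm that reduces a composite component to an atomic one. Their correctness theorem covers well-formed components with satisfiable initial conditions that either contain no feedback, or are deterministic and free of algebraic loops. We give a short proof of the whole theorem from the definitions. The proof replaces each transition relation by a total relation together with a check. One lifting lemma shows that every such replacement gives the same semantics on infinite traces. Serial and parallel composition then both become conjunction. The same lemma justifies the translation to temporal logic and reduces feedback to an elementary argument about prefixes.

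## 1 Introduction

This paper gives a self-contained proof of the simplification theorem of RCRS [7, Theorem 11, §5.7.2]. In RCRS, atomic components are symbolic transition systems (STSs) or formulas of quantified linear temporal logic (QLTL). They are combined in series, in parallel and by feedback. The theorem says that a certain recursive algorithm turns such a combination into an equivalent atomic component, provided that there is no feedback, or that the component is deterministic and has no algebraic loops. In the second case the algorithm also preserves determinism and input-output dependencies. As in [7], components are well formed and initial conditions are satisfiable.

The recursion is easy to analyze. The difficulty is that the algorithm manipulates formulas describing *one step*, whereas equivalence concerns *infinite traces*. Components may be non-deterministic and may reject inputs, and an input trace is illegal as soon as some execution on it gets stuck. A direct proof must therefore match the finite, stuck executions of a composite with those of its parts.

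We deal with stuck executions only once. The argument has three elements:

1. **Completion (§4.3).** We let a stuck component continue, and record its failure in a separate check. The lifting lemma shows that any way of doing this that is correct for one step is correct for traces.
2. **Conjunction (§5.2).** Completed components compose by conjunction, both in series and in parallel. Passing from steps to traces is then just the fact that "always" distributes over "and".
3. **Prefixes (§5.3).** The component computed for a feedback loop supplies a fixed point of the loop. The semantics inspects only a prefix of each iterate, and on that prefix the iterate agrees with this fixed point.

### 1.1 Contribution and relation to the earlier proof

The language, semantics, algorithm and theorem are those of [7], and so is the final structural induction. In [7], that induction rests on separate results about translation to QLTL, serial composition, parallel composition, feedback and dependencies (Theorems 7–10 and Lemma 9 there). Their proofs are left to an Isabelle development.

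All five are proved here, and no result of [7] is assumed. Translation to QLTL becomes an immediate consequence of the lifting lemma. Serial and parallel composition share one proof, which never mentions illegal traces. We need no algebra of temporal operators and no general theory of fusion or of relational transformers. The idea of completion is adapted from error-completion [9]; see §6.

## 2 Preliminaries

**Types and expressions.** As in the higher-order logic underlying RCRS, types are non-empty, expressions denote total functions, and choice is available. A letter may stand for a tuple of variables, possibly the empty tuple $()$. Products are flat. We write $d[y:=e]$ for simultaneous, capture-avoiding substitution.

**Predicates.** We identify predicates with sets, and usually write them as formulas over named variables. Conjunction binds more tightly than implication. An equivalence that holds for all predicates $q$ on certain variables also holds when $q$ has further free variables, since we can fix their values.

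**Traces.** Bold letters denote infinite sequences, as in $\mathbf x=\mathbf x_0\mathbf x_1\cdots$. We write $\mathbf x=_n\mathbf y$ if $\mathbf x_i=\mathbf y_i$ for all $i<n$; this is vacuous for $n\le0$. For a one-step predicate $A$, the trace predicate $\Box A$ says that $A$ holds at every time $i$. Here each variable $x$ is read as $\mathbf x_i$, and each next-state variable $s'$ as $\mathbf s_{i+1}$. Clearly
$$\Box(A\wedge B)\iff\Box A\wedge\Box B.\tag{1}$$

## 3 Language

This section and §4.1 recall the definitions of [7].

### 3.1 Atomic Components

There are five kinds of atomic component. The first four are called STS components.

- $\mathtt{sts}(x,y,s,\mathit{init},\mathit{trs})$ has input $x$, output $y$ and state $s$. The initial condition $\mathit{init}$ is a satisfiable formula on $s$, and $\mathit{trs}$ is a formula on $s,x,s',y$.
- $\mathtt{stateless}(x,y,\mathit{trs})$ stands for $\mathtt{sts}(x,y,(),\mathtt{true},\mathit{trs})$.
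- $\mathtt{det}(x,s,a,p,\mathit{next},\mathit{out})$, where $p,\mathit{next},\mathit{out}$ are expressions on $s,x$, stands for
$$\mathtt{sts}(x,\,y,\,s,\ s=a,\ p\wedge s'=\mathit{next}\wedge y=\mathit{out}).$$
Here $x$ lists one variable per input port, and $\mathit{out}$ one expression per output port.
- $\mathtt{stateless\_det}(x,p,\mathit{out})$ stands for $\mathtt{det}(x,(),(),p,(),\mathit{out})$.
- $\mathtt{qltl}(x,y,\varphi)$ is given by a QLTL formula $\varphi$ on $x,y$.

For an STS component we put $\mathit{en}:=(\exists s',y:\mathit{trs})$. This predicate on $s,x$ says that a step is enabled.

A QLTL formula denotes a predicate on the traces of its free variables, and its quantifiers range over traces. Non-temporal formulas refer to the current time, and $\bigcirc s$ is the next value of $s$. The formula $\mathbf G\varphi$ says that $\varphi$ holds at all times. The formula $\varphi\,\mathbf L\,\psi$ says that, for every $k$, if $\varphi$ holds at all times before $k$, then $\psi$ holds at time $k$. No other feature of the logic is needed.

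### 3.2 Composite Components

Composite components have the forms $C_1\,;C_2$, $\ C_1\parallel C_2$ and $\mathtt{fdbk}(C)$. Throughout, components are *well formed*. In $C_1\,;C_2$, the output type of $C_1$ is the input type of $C_2$. In $\mathtt{fdbk}(C)$, the first input and first output of $C$, which are connected and hidden, have the same type. Variable names are local to atomic components, so we rename them freely.

## 4 Semantics

### 4.1 Components as Property Transformers

The semantics $[\![C]\!]$ maps a predicate $q$ on output traces to a predicate on input traces. We write $C\equiv D$ when $[\![C]\!]=[\![D]\!]$. It is convenient to use the *guarded quantifier*
$$\langle y\mid r\rangle\,q\ :=\ (\exists y:r)\wedge(\forall y:r\Rightarrow q).$$
Transformers of the form $q\mapsto\langle\mathbf y\mid r\rangle q$ are called *guarded*.

**Atomic components.** For a QLTL component,
$$[\![\mathtt{qltl}(x,y,\varphi)]\!](q):=\langle\mathbf y\mid\varphi\rangle\,q.$$
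For an STS component $C$,
$$
\begin{aligned}
\mathsf{illegal}_C&:=\exists\mathbf s,\mathbf y,k:\ \mathit{init}(\mathbf s_0)\wedge(\mathit{trs}\text{ holds at all times }i<k)\wedge\neg\mathit{en}(\mathbf s_k,\mathbf x_k),\\
\mathsf{Run}_C&:=\exists\mathbf s:\ \mathit{init}(\mathbf s_0)\wedge\Box\mathit{trs},\\
[\![C]\!](q)&:=\neg\mathsf{illegal}_C\wedge(\forall\mathbf y:\mathsf{Run}_C\Rightarrow q).
\end{aligned}
$$

**Serial and parallel composition.** We have $[\![C_1\,;C_2]\!]:=[\![C_1]\!]\circ[\![C_2]\!]$ and $[\![C_1\parallel C_2]\!]:=[\![C_1]\!]\otimes[\![C_2]\!]$, where
$$(S_1\otimes S_2)(q)(\mathbf x,\mathbf u):=\exists q_1,q_2:\ q_1\times q_2\subseteq q\ \wedge\ S_1(q_1)(\mathbf x)\wedge S_2(q_2)(\mathbf u).$$

**Feedback.** We state the definition of [7, §4.1.3] with its update and fusion operators written out. Let $u$ be the first input of $C$, let $x$ be the remaining inputs, and let $y$ be the outputs after the first. Let $\sigma,\tau$ range over triples $(\mathbf u,\mathbf y,\mathbf x)$, and let $\mathsf{Skip}$ be the identity transformer. Then
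$$
\begin{aligned}
T(Q)(\mathbf u,\mathbf y,\mathbf x)&:=([\![C]\!]\otimes\mathsf{Skip})(Q)((\mathbf u,\mathbf x),\mathbf x),\\
K_n(Q)(\sigma)&:=\forall\tau:\ \tau=_{n-1}\sigma\Rightarrow Q(\tau),\\
\mathsf{IterateOmega}(T)(Q)(\sigma)&:=\exists(Q_n)_{n\ge0}:\ \textstyle\bigcap_nQ_n\subseteq Q\ \wedge\ \forall n:T^n(K_n(Q_n))(\sigma),\\
[\![\mathtt{fdbk}(C)]\!](q)(\mathbf x)&:=\exists\mathbf u,\mathbf y:\ \mathsf{IterateOmega}(T)(\hat q)(\mathbf u,\mathbf y,\mathbf x),
\end{aligned}
$$
where $\hat q$ is the set of triples whose middle entry satisfies $q$.

### 4.2 Nesting Quantifiers

Alongside the guarded quantifier we use a *checked quantifier*, in which $R$ describes the possible moves and $P$ is a check that every move must pass:
$$\langle\!\langle y\mid R,P\rangle\!\rangle\,q\ :=\ \forall y:\ R\Rightarrow P\wedge q.$$
The following laws are pure predicate logic, so they apply to steps and to traces alike.

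**Lemma 1.** *Let $w,y,z$ be disjoint tuples of variables, with $z$ not free in $r_1,R_1,P_1$.*

*(a) Put $G:=(\forall y:r_1\Rightarrow\exists z:r_2)$. Then*
$$\langle y\mid r_1\rangle\langle z\mid r_2\rangle q\iff\langle y,z\mid G\wedge r_1\wedge r_2\rangle q.$$
*If $y$ is not free in $r_2$, then $G$ can be omitted.*

*(b) If $w$ is not free in $q$, then $\langle w,y\mid r\rangle q\iff\langle y\mid\exists w:r\rangle q$.*

*(c) If $S_1,S_2$ are guarded transformers with disjoint variables, then $(S_1\otimes S_2)(q)\iff S_1(S_2(q))$. On the right, each transformer binds its own output variables and treats the others as parameters.*

*(d) If $\exists z:R_2$ is valid, then*
$$\langle\!\langle y\mid R_1,P_1\rangle\!\rangle\langle\!\langle z\mid R_2,P_2\rangle\!\rangle q\iff\langle\!\langle y,z\mid R_1\wedge R_2,\ P_1\wedge P_2\rangle\!\rangle q.$$

*Proof.* (a) Both sides say that $r_1$ has a solution, that each solution extends to one of $r_2$, and that every joint solution satisfies $q$. If $y$ is not free in $r_2$, then $r_2$ implies $G$.

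(b) Use $(\forall w:r\Rightarrow q)\iff((\exists w:r)\Rightarrow q)$.

(c) Fix the inputs, and let $A_j$ be the solution set of the relation defining $S_j$. Then $S_j(q_j)$ says $\emptyset\ne A_j\subseteq q_j$. So both sides say that $A_1,A_2$ are non-empty and $A_1\times A_2\subseteq q$.

(d) Since $R_2$ always has a solution, $P_1$ is equivalent to $\forall z:R_2\Rightarrow P_1$. Make this replacement on the left and merge the universal quantifiers. ∎

### 4.3 Completions

**Definition 1 (Completion).** A *completion* of $\mathtt{sts}(x,y,s,\mathit{init},\mathit{trs})$ is a pair $(R,P)$ of predicates on $s,x,s',y$ and a possibly empty tuple $w$ of auxiliary variables, with two properties. First, $R$ is *total*, meaning that $\exists w,s',y:R$ is valid. Second, for every predicate $q$ on $s',y$,
$$\langle s',y\mid\mathit{trs}\rangle q\iff\langle\!\langle w,s',y\mid R,P\rangle\!\rangle q.\tag{2}$$

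**Examples.** Every STS component has the *canonical completion* $(\mathit{en}\Rightarrow\mathit{trs},\ \mathit{en})$. Indeed, where $\mathit{en}$ holds, both sides of (2) say $\forall s',y:\mathit{trs}\Rightarrow q$. Elsewhere every move is allowed and both sides are false.

A $\mathtt{det}$ component also has the *functional completion* $(s'=\mathit{next}\wedge y=\mathit{out},\ p)$. For this pair, both sides of (2) say $p\wedge q(\mathit{next},\mathit{out})$.

An *$R$-run* on $\mathbf x$ is a triple $(\mathbf s,\mathbf w,\mathbf y)$ satisfying
$$\overline R:=\mathit{init}(\mathbf s_0)\wedge\Box R.$$
By totality, any finite sequence of $R$-steps on $\mathbf x$ from an initial state extends to an $R$-run. Since $\mathit{init}$ is satisfiable, every input has an $R$-run.

**Lemma 2 (Lifting).** *For every completion $(R,P)$ of an STS component $C$,*
$$[\![C]\!](q)\iff\langle\!\langle\mathbf s,\mathbf w,\mathbf y\mid\overline R,\ \Box P\rangle\!\rangle q.$$
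*Moreover, $\neg\mathsf{illegal}_C$ implies $\exists\mathbf y:\mathsf{Run}_C$.*

*Proof.* Taking $q=\mathtt{true}$ in (2) gives:

(i) $\mathit{en}(s,x)$ holds if and only if all $R$-steps from $(s,x)$ satisfy $P$.

Where $\mathit{en}$ holds, (2) therefore says that $\mathit{trs}$ and $\exists w:R$, as sets of pairs $(s',y)$, have the same supersets $q$. Hence:

(ii) where $\mathit{en}$ holds, $\mathit{trs}\iff\exists w:R$.

Suppose that $\mathbf x$ is illegal, with a witness that is stuck at time $k$. By (ii), its first $k$ steps are $R$-steps for suitable values of $w$. By (i), we can append an $R$-step violating $P$. Extending this to an $R$-run shows that both sides of the claim are false.

Suppose that $\mathbf x$ is legal, and take any $R$-run. If $\mathit{trs}$ holds at all times before $i$, legality gives $\mathit{en}$ at time $i$. Then (i) and (ii) give $P$ and $\mathit{trs}$ at time $i$. By induction, the run satisfies $\Box P$ and $\Box\mathit{trs}$. Conversely, (ii) turns any solution of $\mathit{init}(\mathbf s_0)\wedge\Box\mathit{trs}$ into an $R$-run. So all $R$-runs pass the check, and their outputs are exactly the solutions of $\mathsf{Run}_C$. As an $R$-run exists, both claims follow. ∎

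## 5 Symbolic Reasoning

We now recall each symbolic operation of [7] and prove it correct.

### 5.1 Symbolic Transformations Between Atomic Components

The five kinds form a lattice, with $\mathtt{stateless}$ and $\mathtt{det}$ incomparable:
$$\mathtt{stateless\_det}\ <\ \mathtt{stateless},\ \mathtt{det}\ <\ \mathtt{sts}\ <\ \mathtt{qltl}.$$
Upward conversions are composed from the expansions in §3.1 and the maps
$$
\begin{aligned}
\mathtt{stateless\_det}(x,p,\mathit{out})&\mapsto\mathtt{stateless}(x,y,\ p\wedge y=\mathit{out}),\\
\mathtt{sts}(x,y,s,\mathit{init},\mathit{trs})&\mapsto\mathtt{qltl}\big(x,y,\ (\forall s,y:\mathit{init}\Rightarrow(\varphi\,\mathbf L\,\mathit{en}))\wedge(\exists s:\mathit{init}\wedge\mathbf G\varphi)\big),\\
\mathtt{stateless}(x,y,\mathit{trs})&\mapsto\mathtt{qltl}(x,y,\mathbf G\,\mathit{trs}),
\end{aligned}
$$
where $\varphi=\mathit{trs}[s':=\bigcirc s]$.

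**Lemma 3.** *Atomic components have guarded semantics, and all conversions preserve semantics.*

*Proof.* QLTL components are guarded by definition. For an STS component, the last claim of Lemma 2 gives
$$[\![C]\!](q)\iff\langle\mathbf y\mid\neg\mathsf{illegal}_C\wedge\mathsf{Run}_C\rangle q.$$
The expansions and the first map leave the meanings of $\mathit{init}$ and $\mathit{trs}$ unchanged. In the second map, the two conjuncts are $\neg\mathsf{illegal}_C$ and $\mathsf{Run}_C$, by the meanings of $\mathbf L$ and $\mathbf G$. In the third there is no state, so $\mathsf{Run}_C$ is $\Box\mathit{trs}$, which already implies $\neg\mathsf{illegal}_C$. ∎

### 5.2 Symbolic Serial and Parallel Composition

Let $C_1$ be atomic with input $x$, output $y$ and, if applicable, state $s$. Let $C_2$ be atomic with corresponding variables $u,z,t$. All names are distinct, except that $u=y$ in a serial composition. Subscripts indicate the component to which a formula belongs.

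The operations $\mathbf{serial}$ and $\mathbf{parallel}$ first convert $C_1,C_2$ to their least common kind, and return a component of that kind. The serial result has input $x$ and output $z$. The parallel result has input $(x,u)$ and output $(y,z)$. The remaining data are as follows.

**QLTL components.** The parallel formula is $\varphi_1\wedge\varphi_2$. The serial formula is
$$(\forall y:\varphi_1\Rightarrow\exists z:\varphi_2)\wedge(\exists y:\varphi_1\wedge\varphi_2).$$

**General STS components.** The state is $(s,t)$, with initial condition $\mathit{init}_1\wedge\mathit{init}_2$. The parallel transition formula is $\mathit{trs}_1\wedge\mathit{trs}_2$. The serial one is
$$(\exists s',y:\mathit{trs}_1)\ \wedge\ (\forall s',y:\mathit{trs}_1\Rightarrow\exists t',z:\mathit{trs}_2)\ \wedge\ (\exists y:\mathit{trs}_1\wedge\mathit{trs}_2).\tag{3}$$
The first conjunct of (3) is redundant, since the third implies it. The $\mathtt{stateless}$ rules are the same, with empty states and without this conjunct.

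**Deterministic STS components.** With $\theta=[y:=\mathit{out}_1]$,
$$
\begin{aligned}
\mathbf{serial}(C_1,C_2)&=\mathtt{det}\big(x,(s,t),(a_1,a_2),\ p_1\wedge p_2\theta,\ (\mathit{next}_1,\mathit{next}_2\theta),\ \mathit{out}_2\theta\big),\\
\mathbf{parallel}(C_1,C_2)&=\mathtt{det}\big((x,u),(s,t),(a_1,a_2),\ p_1\wedge p_2,\ (\mathit{next}_1,\mathit{next}_2),\ (\mathit{out}_1,\mathit{out}_2)\big).
\end{aligned}
$$
The $\mathtt{stateless\_det}$ rules are the same with empty states.

Initial conditions remain satisfiable, because $s$ and $t$ are disjoint.

**Theorem 1.** *For atomic components $C_1,C_2$, with matching types in the serial case,*
$$C_1\,;C_2\equiv\mathbf{serial}(C_1,C_2)\qquad\text{and}\qquad C_1\parallel C_2\equiv\mathbf{parallel}(C_1,C_2).$$

*Proof.* By Lemma 3 we may assume that $C_1,C_2$ have the same kind. Let $D$ be the result of either operation. In both cases the claim is
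$$[\![D]\!](q)\iff[\![C_1]\!]\big([\![C_2]\!](q)\big),$$
by definition for serial composition, and by Lemmas 3 and 1(c) for parallel composition.

For QLTL components this is Lemma 1(a), followed in the serial case by Lemma 1(b) to hide $\mathbf y$.

For general STS components, apply the same two laws to one step. They show that the left side of (2) for $D$ is equivalent to
$$\langle s',y\mid\mathit{trs}_1\rangle\langle t',z\mid\mathit{trs}_2\rangle q.$$
Let $(R_j,P_j)$ be the canonical completion of $C_j$. By (2) and Lemma 1(d), the last formula is equivalent to
$$\langle\!\langle s',y,t',z\mid R_1\wedge R_2,\ P_1\wedge P_2\rangle\!\rangle q.$$
The relation $R_1\wedge R_2$ is total: choose an $R_1$-step and then an $R_2$-step. Thus $(R_1\wedge R_2,\ P_1\wedge P_2)$ is a completion of $D$, with $y$ auxiliary in the serial case. For a predicate $q$ on output traces we now have
$$
\begin{array}{cl}
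&[\![D]\!](q)\\
\iff&\quad\{\text{Lemma 2 for }D\text{, and (1)}\}\\
&\langle\!\langle\mathbf s,\mathbf y,\mathbf t,\mathbf z\mid\overline R_1\wedge\overline R_2,\ \Box P_1\wedge\Box P_2\rangle\!\rangle q\\
\iff&\quad\{\text{Lemma 1(d), since every input has an }R_2\text{-run}\}\\
&\langle\!\langle\mathbf s,\mathbf y\mid\overline R_1,\Box P_1\rangle\!\rangle\langle\!\langle\mathbf t,\mathbf z\mid\overline R_2,\Box P_2\rangle\!\rangle q\\
\iff&\quad\{\text{Lemma 2 for }C_2\text{ and }C_1\}\\
&[\![C_1]\!]\big([\![C_2]\!](q)\big).
\end{array}
$$

The other rules, once expanded as in §3.1, are logically equivalent to instances of the general STS rules. This is immediate except for deterministic serial composition. There, the third conjunct of (3) is equivalent to
$$p_1\wedge p_2\theta\wedge s'=\mathit{next}_1\wedge t'=\mathit{next}_2\theta\wedge z=\mathit{out}_2\theta,$$
which is the transition formula of $D$. It implies the first two conjuncts, which reduce to $p_1$ and $p_1\Rightarrow p_2\theta$. ∎

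**Example.** Over the reals, connect $\mathtt{stateless}((),y,\mathtt{true})$ in series to $\mathtt{stateless}(y,z,\ y\ne0\wedge z=1/y)$. Conjoining the transition formulas would silently discard the bad choice $y=0$. Conjoining the canonical completions gives $R=(y\ne0\Rightarrow z=1/y)$ and $P=(y\ne0)$, so this choice survives and fails the check. Accordingly, (3) is false, and its canonical completion is $(\mathtt{true},\mathtt{false})$. The two completions differ, which is why Lemma 2 is stated for arbitrary ones.

### 5.3 Symbolic Feedback

A component $C=\mathtt{det}((u,x),s,a,p,\mathit{next},(e,\mathit{out}))$ is *decomposable* if its first input $u$ is not free in its first output expression $e$. In that case,
$$\mathbf{feedback}(C):=\mathtt{det}\big(x,s,a,\ p[u:=e],\ \mathit{next}[u:=e],\ \mathit{out}[u:=e]\big).$$
The definitions for $\mathtt{stateless\_det}$ are the special case of an empty state.

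**Theorem 2.** *If $C$ is a decomposable deterministic STS component, then $\mathtt{fdbk}(C)\equiv\mathbf{feedback}(C)$.*

*Proof.* Put $D=\mathbf{feedback}(C)$ and fix $\mathbf x$. A functional completion has exactly one run on each input, which we call the execution. In the execution of $C$ on $(\mathbf u,\mathbf x)$, let $f(\mathbf u)$, $g(\mathbf u)$ and $c(\mathbf u)$ be the traces of values of $e$, $\mathit{out}$ and $p$. Write $\mathit{ok}(\mathbf u)$ if $c(\mathbf u)$ is always true. Lemma 2 gives
$$[\![C]\!](q)(\mathbf u,\mathbf x)\iff\mathit{ok}(\mathbf u)\wedge q(f(\mathbf u),g(\mathbf u)).$$
It therefore suffices to take singletons in the definition of $\otimes$, and for $\sigma=(\mathbf u,\mathbf y,\mathbf x)$ we obtain
$$T(Q)(\sigma)\iff\mathit{ok}(\mathbf u)\wedge Q(F(\sigma)),\qquad F(\sigma):=(f(\mathbf u),g(\mathbf u),\mathbf x).\tag{4}$$

Let $\mathbf s^*$ and $\mathbf y^*$ be the states and outputs of the execution of $D$ on $\mathbf x$. Put $\mathbf u^*_i=e(\mathbf s^*_i,\mathbf x_i)$ and $\sigma^*=(\mathbf u^*,\mathbf y^*,\mathbf x)$. Since $D$ is obtained by substituting $e$ for $u$, the execution of $C$ on $(\mathbf u^*,\mathbf x)$ also has states $\mathbf s^*$, and
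$$f(\mathbf u^*)=\mathbf u^*,\qquad g(\mathbf u^*)=\mathbf y^*,\qquad[\![D]\!](q)(\mathbf x)\iff\mathit{ok}(\mathbf u^*)\wedge q(\mathbf y^*).\tag{5}$$

If $\mathbf u=_n\mathbf u^*$, the two executions of $C$ have the same states up to and including time $n$. Because $e$ does not read $u$, it follows that
$$f(\mathbf u)=_{n+1}\mathbf u^*,\qquad g(\mathbf u)=_n\mathbf y^*,\qquad c(\mathbf u)=_nc(\mathbf u^*).\tag{6}$$
By induction, $f^n(\mathbf u)=_n\mathbf u^*$ for every $\mathbf u$. For $n\ge1$ we have $F^n(\sigma)=(f^n(\mathbf u),g(f^{n-1}(\mathbf u)),\mathbf x)$, so $F^n(\sigma)=_{n-1}\sigma^*$. This also holds, vacuously, for $n=0$.

Let $B_n=\{\tau\mid\tau=_{n-1}\sigma^*\}$. Iterating (4) now yields
$$T^n(K_n(Q_n))(\sigma)\iff\big(\forall k<n:\mathit{ok}(f^k(\mathbf u))\big)\wedge B_n\subseteq Q_n.$$
So we may take $Q_n=B_n$ in $\mathsf{IterateOmega}$. Since $\bigcap_nB_n=\{\sigma^*\}$,
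$$[\![\mathtt{fdbk}(C)]\!](q)(\mathbf x)\iff\big(\exists\mathbf u\ \forall k:\mathit{ok}(f^k(\mathbf u))\big)\wedge q(\mathbf y^*).$$

By (5), it remains to show that the first conjunct is equivalent to $\mathit{ok}(\mathbf u^*)$. If $\mathit{ok}(\mathbf u^*)$ holds, the fixed point $\mathbf u^*$ is a witness. Conversely, for any witness $\mathbf u$ and any time $i$, (6) gives $c(\mathbf u^*)_i=c(f^{i+1}(\mathbf u))_i=\mathtt{true}$. ∎

### 5.4 Simplification of Composite Components

The algorithm $\mathbf{atomic}$ returns atomic components unchanged, and otherwise computes
$$
\begin{aligned}
\mathbf{atomic}(C_1\,;C_2)&=\mathbf{serial}(\mathbf{atomic}(C_1),\mathbf{atomic}(C_2)),\\
\mathbf{atomic}(C_1\parallel C_2)&=\mathbf{parallel}(\mathbf{atomic}(C_1),\mathbf{atomic}(C_2)),\\
\mathbf{atomic}(\mathtt{fdbk}(C))&=\mathbf{feedback}(\mathbf{atomic}(C)).
\end{aligned}
$$
It fails if an argument of $\mathbf{feedback}$ is not decomposable.

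#### 5.4.1 Determinism and Algebraic Loops

A component is *deterministic* if all its atomic parts have kind $\mathtt{det}$ or $\mathtt{stateless\_det}$. Such a component has a dependency relation $\mathbf{OI}$. For an atomic component, $(i,j)\in\mathbf{OI}(C)$ means that the $j$-th input variable is free in the $i$-th output expression. For composites, with $i,j\ge1$ and with $C_1$ having $m$ outputs and $n$ inputs,
$$
\begin{aligned}
\mathbf{OI}(C_1\,;C_2)&=\{(i,j)\mid\exists k:(i,k)\in\mathbf{OI}(C_2)\wedge(k,j)\in\mathbf{OI}(C_1)\},\\
\mathbf{OI}(C_1\parallel C_2)&=\mathbf{OI}(C_1)\cup\{(i+m,j+n)\mid(i,j)\in\mathbf{OI}(C_2)\},\\
\mathbf{OI}(\mathtt{fdbk}(C))&=\{(i,j)\mid(i+1,j+1)\in\mathbf{OI}(C)\ \vee\ \{(i+1,1),(1,j+1)\}\subseteq\mathbf{OI}(C)\}.
\end{aligned}
$$
A deterministic component is *algebraic loop free* if $(1,1)\notin\mathbf{OI}(C')$ for each of its subterms $\mathtt{fdbk}(C')$.

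#### 5.4.2 Correctness of the Algorithm

**Theorem 3** (Preoteasa, Dragomir and Tripakis)**.** *Let $C$ be a well-formed component whose STS parts have satisfiable initial conditions.*

1. *If $C$ contains no $\mathtt{fdbk}$, then $\mathbf{atomic}(C)$ succeeds, and its result is atomic and equivalent to $C$.*
2. *If $C$ is deterministic and algebraic loop free, the same conclusion holds. In addition, the result is a deterministic STS component, possibly stateless, and $\mathbf{OI}(\mathbf{atomic}(C))=\mathbf{OI}(C)$.*

*Proof.* We use structural induction; the atomic case is trivial. The symbolic operations give the same input and output types as the corresponding composites, and keep initial conditions satisfiable. The semantics of a composite depends only on the semantics of its operands. Part 1 therefore follows from Theorem 1.

For part 2, the induction hypothesis replaces the operands by equivalent deterministic atomic components with the same $\mathbf{OI}$. If the outer operator is $\mathtt{fdbk}$, the new operand is decomposable, because its $\mathbf{OI}$ does not contain $(1,1)$. So the algorithm succeeds, and Theorems 1 and 2 give equivalence. The result is deterministic by construction.

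It remains to compare dependencies. Conversion from $\mathtt{stateless\_det}$ to $\mathtt{det}$ leaves output expressions unchanged. The operation $\mathbf{parallel}$ concatenates them, which gives the parallel clause of $\mathbf{OI}$. For the other two operations, observe that a variable $v$ outside the tuple $y$ is free in $d[y:=e]$ exactly when

- $v$ is free in $d$, or
- for some $k$, $y_k$ is free in $d$ and $v$ is free in $e_k$.

For the substitution made by $\mathbf{feedback}$, these are the two alternatives in the feedback clause. For $\mathbf{serial}$, an input of the first operand does not occur in the second. Only the second alternative remains, and it is the serial clause. ∎

Together with Lemma 3, this also recovers Corollary 2 of [7].

**Corollary 1.** *Under the hypotheses of either part of Theorem 3, $[\![C]\!]$ is guarded.*

## 6 Related Work

The closest work is [7], discussed in §1.1. Its precursor [8] introduced property transformers, their description by transition systems, and their serial composition; that theory is formalized in [6]. Our comparison concerns the argument as laid out in the arXiv version of [7]. We have not examined the full Isabelle development or the full text of the journal version, and the present proof has not been machine-checked.

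The idea behind Definition 1 comes from the *error-completion* of Tripakis, Stergiou, Broy and Lee [9]. They make an interface accept all inputs and report illegal ones through an error output, with the aim of avoiding game-theoretic composition. Our canonical completion is a version of this, with $\neg P$ in the role of the error. What we add is to admit every completion satisfying (2), including those with auxiliary variables, and to prove Lemma 2 for all of them. This class is closed under conjunction, so a composite never has to be brought back to canonical form.

The laws in Lemma 1 are standard weakest-precondition reasoning; see Back and von Wright [3] and, for products, Back and Butler [2]. The $\forall\exists$ condition in serial composition appears in the theory of relational interfaces [10]. Treating composition as conjunction is familiar from Abadi and Lamport [1].

The convergence $f^n(\mathbf u)=_n\mathbf u^*$ in Theorem 2 is the classical fixed-point argument for strictly causal stream functions; see, for example, [4, 5]. The rest of that proof matches it to the RCRS feedback operator, which also requires every iterate to be a legal input.

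## 7 Conclusion

We have proved from the definitions that RCRS simplification is correct for feedback-free components and for deterministic components without algebraic loops, under the standing assumptions of [7]. Stuck executions are analyzed only in the lifting lemma. The remaining arguments use quantifier laws, substitution and agreement of prefixes. Like the original theorem, the result does not cover feedback around non-deterministic components or algebraic loops.
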